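# Learning Dynamics of Deep Neural Nets on Gaussian Mixtures at Every Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Ling, Qiu and Liao computed the training error of an infinitely wide deep network along gradient flow, for a symmetric two-class Gaussian mixture and a sample size $n$ proportional to the dimension $p$. We find the exact dynamics at every scale $n\asymp p^k$ and between these scales. Our formulas give both the training and the test error, almost surely and uniformly in time. They cover mixtures with several components, anisotropic noise, and ReLU activations. At scale $p^k$, the signal-to-noise ratio is replaced by a quantity determined by the degree-$k$ orthogonal polynomials of the mixture. For the two-class model this produces a phase transition at every odd $k$, of which the known one is the first.

## 1. Introduction

An infinitely wide network trained by gradient flow follows a linear equation driven by its neural tangent kernel (NTK) [11]. On high-dimensional data the NTK is a large random matrix, so predicting the learning curve is a problem of random matrix theory.

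Du, Ling, Qiu and Liao [6, Theorem 4] solved this problem for the training error on the mixture $\mathcal N(\pm\boldsymbol\mu,\mathbf I_p)$ when $n/p\to c$. They built on the kernel equivalents of [10] and the linear analysis of [12]. Their formula involves the Marčenko–Pastur law and a spike that appears when $\|\boldsymbol\mu\|^2>1/\sqrt c$. Its proof replaces the NTK by a linear kernel plus identity and low-rank terms. This approximation fails in general at $n\asymp p^2$ and beyond, where nonlinear functions are learned.

We extend their theorem in three ways.

1. The sample size may have any polynomial order. We also identify the training error for superpolynomial $n$.
2. We obtain the test error as well. Both formulas hold uniformly over $t\ge0$, including the vanishing times $p^j/n$ at which the low degrees are learned.
3. The mixture may have any finite number of components, which differ in mean and covariance on a block of fixed dimension. The remaining coordinates may be anisotropic.

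Polynomial scalings are well understood for other data. On the sphere, the degree-by-degree staircase is due to [8], its gradient flow version between the critical scales to [9], and the critical ridge learning curves to [19]. Kernel spectra for independent coordinates are found in [7]. General covariances at $n\asymp p^2$ are treated in [15], and power-law covariances in [16]. For the XOR mixture, [5] studies spikes of conjugate kernels through quadratic equivalents. Abstract deterministic equivalents are known for ridge regression [14] and for spectral filters including gradient flow [4]. They require concentration hypotheses on the features, and they take the population spectrum and the target's alignment with it as inputs.

Our probabilistic step is a leave-one-out argument of a known type [1, 13], and its link between training and test errors is that of generalized cross-validation (see [14]). The main new step is to compute the alignment of the labels with the NTK at every scale, although no eigenbasis is available for mixture data (Lemma 6). To our knowledge, the resulting dynamics are new for every $k\ge2$.

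**Notations.** $\mathrm{Sym}^j(\mathbb R^r)$ is the space of symmetric tensors with the Frobenius norm. We write $\beta_{>k}=\sum_{j>k}\beta_j$, and similarly $\alpha_{>k}$. Positive constants $C,c'$ may change from line to line.

**Organization of the paper.** Section 2 sets up the model, Section 3 states the results, and Section 4 works out two examples. The proofs are in the appendices.

## 2. System Model and Preliminaries

### 2.1. System model

The samples $(\mathbf x_i,y_i)$, $i\le n$, are independent with law $P$ given by
$$\sqrt p\,\mathbf x=(\mathbf u,\mathbf z)\in\mathbb R^r\times\mathbb R^{p-r},\qquad \mathbf z\sim\mathcal N(0,\mathbf C)\ \text{ independent of }(\mathbf u,y).$$
Here $\mathbf u$ follows a fixed finite mixture of nondegenerate Gaussians, and the real label $y$ is determined by the component. After a rotation, the model of [6] with $\|\boldsymbol\mu\|$ fixed is
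$$r=1,\qquad y=\pm1\text{ equally likely},\qquad u\mid y\sim\mathcal N(y\|\boldsymbol\mu\|,1),\qquad \mathbf C=\mathbf I.\tag{1}$$
Put $c_j=j!\,n/p^j$.

**Assumption 1 (Polynomial regime).** As $p\to\infty$, we have $\liminf n/p>0$, and for some integer $k\ge1$, $c_{k-1}\to\infty$ and $c_k\to c\in[0,\infty)$. The eigenvalues of $\mathbf C$ have average one and lie in a fixed compact subset of $(0,\infty)$. Their empirical law converges to $H$.

**Assumption 2 (Activations).** Each of $\sigma_1,\dots,\sigma_L$ is continuous and nonconstant. Outside a finite set it is $C^2$, with polynomially bounded second derivative.

### 2.2. Kernels, learning dynamics, and orthogonal polynomials

Start from $K_{\mathrm{CK},0}=K_{\mathrm{NTK},0}=\mathbf x^\top\mathbf x'$. Let $(h,h')$ be the values at $\mathbf x,\mathbf x'$ of a centered Gaussian process with covariance $K_{\mathrm{CK},\ell-1}$. The conjugate kernel (CK) and the NTK of the fully connected network are
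$$K_{\mathrm{CK},\ell}=\mathbb E[\sigma_\ell(h)\sigma_\ell(h')],\qquad K_{\mathrm{NTK},\ell}=K_{\mathrm{CK},\ell}+K_{\mathrm{NTK},\ell-1}\,\mathbb E[\sigma'_\ell(h)\sigma'_\ell(h')].\tag{2}$$
On unit vectors, $K_{\mathrm{CK},L}=\sum_j\alpha_j(\mathbf x^\top\mathbf x')^j$ and $K_{\mathrm{NTK},L}=\sum_j\beta_j(\mathbf x^\top\mathbf x')^j$, with $0\le\alpha_j\le\beta_j$ and $\sum_j\beta_j<\infty$ (Lemma 3).

We send the widths to infinity first, and make no claim about finite widths. The initial output $f_0$ is then a centered Gaussian process with covariance $K_{\mathrm{CK},L}$, independent of the data. The centered activations of [6] give $\alpha_0=0$. If $\alpha_0>0$, the output contains a nonvanishing random constant. In that case we subtract $\int f_0\,dP$ from $f_0$ as a fixed offset, and set $\alpha_0=0$ in the formulas.

Let $Y=y-f_0(\mathbf x)$ and $\mathbf Y=(Y_i)_{i\le n}$. Let $\mathbf K$ be the NTK matrix and $\mathbf k(\mathbf x)=(K_{\mathrm{NTK},L}(\mathbf x,\mathbf x_i))_{i\le n}$. With the learning rate absorbed into $t$, gradient flow gives
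$$f_t(\mathbf x)=f_0(\mathbf x)+\mathbf k(\mathbf x)^\top\!\int_0^te^{-s\mathbf K}\,\mathbf Y\,ds .$$
The training and test errors are
$$E_t=\frac1{2n}\mathbf Y^\top e^{-2t\mathbf K}\mathbf Y,\qquad R_t=\frac12\int(y-f_t(\mathbf x))^2\,dP .$$

**Assumption 3 (Lower degrees are present).** Either (a) $\beta_j>0$ for all $j<k$, or (b) $(-\mathbf u,-y)$ has the law of $(\mathbf u,y)$ and $\beta_j>0$ for all odd $j<k$.

ReLU networks with $L\ge2$ satisfy (a) for all $k$. On model (1), sine networks satisfy (b) for all $k$, and every network satisfies (b) for $k=1$.

The mixture enters our formulas through its orthogonal polynomials. Let $U_j$ be $\mathbf u^{\otimes j}$ minus its entrywise $L^2$ projection onto the polynomials in $\mathbf u$ of degree below $j$. Let $(\vartheta_{j,i},B_{j,i})_i$ be the eigenvalues and orthonormal eigenvectors of the positive definite operator $\mathbb E[U_jU_j^\top]/j!$ on $\mathrm{Sym}^j(\mathbb R^r)$. Define
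$$P_{j,i}=\frac{\langle B_{j,i},U_j\rangle}{\sqrt{j!\,\vartheta_{j,i}}},\qquad a_{j,i}=(\mathbb E[yP_{j,i}])^2,\qquad D_k=\mathbb Ey^2-\sum_{j\le k}\sum_ia_{j,i}.$$
The $P_{j,i}$ are orthonormal, and $D_k$ is the mean squared error of the best polynomial predictor of degree at most $k$. None of these quantities depends on $p$.

## 3. Main Results

Let $\mathcal C_t$ be the upward oriented boundary of $\{\lambda:|\lambda|\ge1/t,\ |\arg\lambda|\le3\pi/4\}$. For a probability measure $\tau$ on $[0,\infty)$ with finite mean, set
$$w^\tau(\lambda)=\int\frac{\lambda\,\tau(dx)}{\lambda+x},\qquad g^\tau_t(x)=\frac1{2\pi\imath}\int_{\mathcal C_t}\frac{e^{t\lambda}\,d\lambda}{(\lambda+x)\,w^\tau(\lambda)},\qquad g_0^\tau=1 .$$
With $(\ell_i,\mathbf v_i)$ the eigenpairs of $\mathbf K$, define the deterministic measures
$$\mu_p=\mathbb E\,\frac1n\sum_i\delta_{\ell_i},\qquad \nu_p=\mathbb E\,\frac1n\sum_i(\mathbf v_i^\top\mathbf Y)^2\delta_{\ell_i}.$$
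We first reduce both errors to these two measures. The proof is in Appendix B.

**Theorem 1 (Reduction to averaged spectral measures).** *Under Assumptions 1 and 2, let*
$$\tilde E_t=\tfrac12\int e^{-2tx}\nu_p(dx),\qquad \tilde R_t=\tfrac12\int g_t^{\mu_p}(x)^2\,\nu_p(dx).$$
*Then $\sup_{0\le t\le\log^2p}\big(|E_t-\tilde E_t|+|R_t-\tilde R_t|\big)\to0$ almost surely.*

We now describe the limits. Let $H_j$ be the law of a product of $j$ independent variables of law $H$, with $H_0=\delta_1$. Let $\mu$ be the generalized Marčenko–Pastur law [17] whose transform $m(\lambda)=\int(x+\lambda)^{-1}\mu(dx)$ satisfies
$$\frac1m=\lambda+\int\frac{s\,H_k(ds)}{1+csm},\qquad\lambda>0.\tag{3}$$
For $\vartheta>0$, define the probability measure $\nu^\vartheta$ by
$$\int\frac{\nu^\vartheta(dx)}{x+\lambda}=\frac{m(\lambda)}{1+c\vartheta\,m(\lambda)}.\tag{4}$$
It exists because it is the spectral measure of the function $1$ for the operator $x+c\vartheta\langle1,\cdot\rangle1$ on $L^2(\mu)$. When $c=0$, we have $\mu=\nu^\vartheta=\delta_1$. Finally, set
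$$\pi_j=\sum_ia_{j,i}\delta_{\vartheta_{j,i}}+\alpha_j\,s\,H_j(ds),\qquad \nu=(D_k+\alpha_{>k}+\alpha_kx)\,\mu+\sum_ia_{k,i}\,\nu^{\vartheta_{k,i}} .$$
Write $\xi(x)=\beta_{>k}+\beta_kx$, and let $\bar\mu$ be the image of $\mu$ under $\xi$.

**Theorem 2 (Exact dynamics at every polynomial sample size).** *Under Assumptions 1–3, let*
$$\bar E_t=\frac12\sum_{j<k}\int e^{-2tc_j\beta_js}\,\pi_j(ds)+\frac12\int e^{-2t\xi(x)}\,\nu(dx),$$
$$\bar R_t=\frac12\sum_{j<k}\int e^{-2tc_j\beta_js}\,\pi_j(ds)+\frac12\int g^{\bar\mu}_t(\xi(x))^2\,\nu(dx).$$
*For every finite $t_*$, almost surely,*
$$\sup_{0\le t<t_*}\big(|E_t-\bar E_t|+|R_t-\bar R_t|\big)\to0 .$$
*If $\beta_j>0$ for some $j>2k$, in particular if $\sigma_1$ is not a polynomial, the same holds with $t_*=\infty$.*

*Proof sketch.* The transforms of $\mu_p$ and $\nu_p$ are governed by a trace and a quadratic form of the population kernel operator (Lemma 4). The trace is stable under small $L^2$ changes of the features, so we compute it with multilinear monomials. The quadratic form lacks this stability. To compute it, we condition on $\|\mathbf x\|$ and on the direction of $\mathbf z$, which reduces it to a polynomial regression in $\mathbf u$. Appendix C gives the full proof. ∎

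Thus each degree $j<k$ is learned at times of order $p^j/n$, and the two errors agree during this phase. They can separate only at times of order one. For model (1) the result takes the following form, where we drop the index $i$.

**Corollary 3 (A phase transition at every odd degree).** *Consider model (1) with $\boldsymbol\mu\ne0$ and $c>0$, and put $s_k=\vartheta_k-1$. Then $s_k\ge k\|\boldsymbol\mu\|^2$, and $a_k>0$ exactly when $k$ is odd. The measure $\mu$ is the Marčenko–Pastur law with edges $\lambda_\pm=(1\pm\sqrt c)^2$. With $\lambda_k=1+c+cs_k+1/s_k$,*
$$\nu^{\vartheta_k}(dx)=\frac{\sqrt{(x-\lambda_-)^+(\lambda_+-x)^+}}{2\pi cs_k(\lambda_k-x)}\,dx+\Big(1-\frac1{cs_k^2}\Big)^+\delta_{\lambda_k}.$$
*Hence, for odd $k$ with $\beta_k>0$, the last term of $\bar E_t$ has an isolated mode that decays faster than the bulk if and only if $s_k>1/\sqrt c$.*

For $k=1$ we have $s_1=\|\boldsymbol\mu\|^2$, $a_1=s_1/(1+s_1)$ and $\pi_0=0$. This recovers the formula of [6, Theorem 4], with $\alpha_{>1}$ and $\beta_{>1}$ as the coefficients of the identity. (The coefficient $\alpha_{L,0}$ printed there has an extra term $-\alpha_{L,3}$, which vanishes for odd activations. The value of $E_0$ forces $\alpha_{>1}$.)

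Every sequence with $\liminf n/p>0$ has a subsequence whose growth is that of Assumption 1 or that of the next statement.

**Proposition 4 (Superpolynomial sample sizes).** *Keep the conditions on $\mathbf C$ and Assumption 2. Suppose that, for every $k$, $n/p^k\to\infty$ and Assumption 3 holds. Then $E_t\to\frac12\mathbb E\operatorname{Var}(y\mid\mathbf u)$ in probability for each fixed $t>0$.*

## 4. Examples

The values below are exact. We report no simulations.

**Two classes.** In model (1), put $b=\|\boldsymbol\mu\|^2$. The monic orthogonal cubic is $u^3-\frac{b^2+6b+3}{1+b}u$, which gives
$$s_3=\frac{b(b+3)(2b+3)}{3(1+b)},\qquad a_3=\frac{2b^3}{(1+b)(2b^3+9b^2+12b+3)} .$$
The weak-signal experiment of [6] has $b=1/2$ and $c=1.04$, below the threshold for $k=1$. At the cubic scale with the same $b$ and $c$, we get $s_3=14/9$ and $a_3=1/69$, so the isolated mode is present.

**XOR.** Take identity covariance and four equally likely means: $\pm\sqrt b\,\mathbf e_1$ with label $1$, and $\pm\sqrt b\,\mathbf e_2$ with label $-1$. Up to degree two, the only $P_{j,i}$ correlated with $y$ is $(u_1^2-u_2^2)/(b+2)$. It has $a=b^2/(b+2)^2$ and $\vartheta=(1+b/2)^2$. When $2n/p^2\to c>0$, a ReLU network with $L\ge2$ therefore has an isolated mode exactly when $b+b^2/4>1/\sqrt c$.

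## Appendix A. Useful lemmas

For deterministic $a>0$, write $X\prec a$ or $X=O_\prec(a)$ if $\|X\|_{L^q}\le p^\varepsilon a$ for all fixed $q,\varepsilon>0$ and all large $p$, uniformly in the parameters present. This relation is preserved by sums, products and conditional expectations. By Borel–Cantelli, $X\prec p^{-c'}$ implies $X\to0$ almost surely. Throughout, $\delta=p^{-1/8}$.

Let $\mathbb E_i$ integrate over sample $i$, and let $\mathbb E_{\mathcal S}$ integrate over all samples with $f_0$ fixed. Splitting on the event $|X|\le p^\varepsilon a$ shows that, for $a,b\in[p^{-C},p^C]$,
$$X\prec a,\quad Z\prec p^C,\quad\mathbb E_i|Z|\prec b\quad\Longrightarrow\quad\mathbb E_i|XZ|\prec ab.\tag{5}$$

**Lemma 1 (Matrix Bernstein, [18, Theorem 7.7.1]).** *Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$, $\sum_i\mathbb EX_i^2\preceq V$ and $\|V\|\le v$. For $t\ge\sqrt v+b/3$,*
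$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)>t\Big)\le4\Big(1+\frac{\operatorname{tr}V}v\Big)\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$

The cited statement has $v=\|V\|$ and prefactor $4\operatorname{tr}V/v$. The form above follows by raising the top eigenvalue of $V$ to $v$. It extends to operators on a separable Hilbert space by finite-dimensional compression.

**Lemma 2 (Concentration).** *Suppose that $Z_i$ does not depend on sample $i$, that $Z-Z_i\prec\delta$, and that $\mathbb E_i|Z-Z_i|^2\prec\delta^2/n$, for all $i\le n\le p^C$. Then $Z-\mathbb E_{\mathcal S}Z\prec\delta$.*

*Proof.* Reveal $f_0$ and then the samples in order. The $i$th martingale difference $d_i$ of $Z$ is also that of $Z-Z_i$. The Burkholder–Rosenthal inequality [2] states that, for $q\ge2$,
$$\Big\|\sum_id_i\Big\|_q\le C_q\Big\|\sum_i\mathbb E[|d_i|^2\mid\mathcal F_{i-1}]\Big\|_{q/2}^{1/2}+C_q\Big(\sum_i\|d_i\|_q^q\Big)^{1/q}.$$
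The right side is at most $p^\varepsilon n^{1/q}\delta$. Take $q$ large. ∎

Write $\rho=\|\mathbf x\|$ and $\omega=\mathbf x/\rho$. Gaussian moment bounds give $\rho-1\prec p^{-1/2}$ and $1/\rho\prec1$, and $\omega^\top\omega'\prec p^{-1/2}$ for independent samples. The shell $\{1/2\le\rho\le2\}$ has probability $1-O(e^{-c'p})$.

**Lemma 3 (Features).** *The NTK has a Hilbert space feature map*
$$\phi(\mathbf x)=\bigoplus_{j\ge0}\chi_j(\rho)\otimes\omega^{\otimes j},\qquad\chi_j=\chi_j^{\rm CK}\oplus\chi_j',\qquad\|\chi_j(1)\|^2=\beta_j,$$
*whose components $\chi_j^{\rm CK}$ give a feature map of the CK. It satisfies $\|\phi\|\le C(1+\rho)^C$ and is $\frac14$-Hölder on the shell, uniformly in $p$. With $\Sigma=\mathbb E\,\phi\phi^*$, for deterministic $\|A\|\le1$ and $\|v\|\le1$,*
$$\langle\phi,A\phi\rangle-\operatorname{tr}A\Sigma\prec\delta,\qquad\langle v,\phi-\mathbb E\phi\rangle\prec\delta,\qquad\|\phi(\mathbf x)-\phi(\omega)\|\prec\delta.\tag{6}$$

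*Proof.* Consider the kernels $\sum_jb_j(\rho,\rho')(\omega^\top\omega')^j$ with each $b_j$ positive semidefinite and $\sum_jb_j(\rho,\rho)<\infty$. This class is closed under products, under multiplication by $F(\rho)F(\rho')$, and under sums that converge on the diagonal. The Hermite expansion (see [3]) writes each expectation in (2) as $\sum_mF_m(\rho)F_m(\rho')K_{\mathrm{CK},\ell-1}^m$. By induction, $K_{\mathrm{CK},L}$ and $K_{\mathrm{NTK},L}-K_{\mathrm{CK},L}$ lie in the class. Factorizing their coefficients gives $\phi$.

Norms and distances depend only on the kernel, so we may bound them with another feature map. Let $W_\ell$ be isonormal Gaussian processes and $\psi_0=\phi_0=\mathbf x$. Set
$$h=W_\ell(\psi_{\ell-1}),\qquad\psi_\ell=\sigma_\ell(h),\qquad\phi_\ell=\psi_\ell\oplus(\phi_{\ell-1}\otimes\sigma'_\ell(h)),$$
viewing random variables as elements of $L^2$. Polynomial growth follows by induction.

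On the shell, each $\|\psi_\ell\|$ is bounded above and below, and each $\psi_\ell$ is Lipschitz. Take two inputs at distance $d$. A given jump point $a$ of $\sigma_\ell'$ lies between $h$ and $h'$ with probability at most
$$\mathbb P(|h-a|\le\sqrt d)+\mathbb P(|h-h'|>\sqrt d)\le C\sqrt d .$$
Hence $\|\sigma_\ell'(h)-\sigma_\ell'(h')\|_{L^2}\le Cd^{1/4}$. This proves the Hölder bound and the last estimate in (6).

Both $\langle\phi,A\phi\rangle$ and $\langle v,\phi\rangle$ extend from the shell to $\frac14$-Hölder functions on $\mathbb R^p$. Setting $\mathbf u=0$ changes such a function by $O_\prec(\delta)$. By Gaussian isoperimetry in $\mathbf z$, it then deviates from its median by more than $C(t/\sqrt p)^{1/4}$ with probability at most $2e^{-t^2/2}$. The complement of the shell contributes exponentially little to every moment. ∎

Define $S\theta=\langle\theta,\phi\rangle\in L^2(P)$, so that $\Sigma=S^*S$, and put $T=SS^*$. Let $\Pi$ project onto the CK components of degrees $j\ge1$. For an isonormal process $W$,
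$$f_0(\mathbf x)=W\big(\Pi\phi(\mathbf x)+\Delta(\mathbf x)\big),\qquad\|\Delta(\mathbf x)\|\prec\delta.\tag{7}$$
Indeed, without the offset, $\Delta=\chi_0^{\rm CK}(\rho)$ and $\chi_0^{\rm CK}(1)=0$. With the offset, $\Delta=\chi_0^{\rm CK}(\rho)-\mathbb E\chi_0^{\rm CK}(\rho)-\mathbb E\Pi\phi$. Both cases follow from (6) and from $\langle\Pi\phi(\mathbf x),\Pi\phi(\mathbf x')\rangle\prec p^{-1/2}$. The same bounds show that the covariance operator $T_0$ of $f_0$ on $L^2(P)$ satisfies $\|T_0\|_{\rm HS}\prec\delta$.

## Appendix B. Proof of Theorem 1

Put $\Lambda=\log^2p$, and let $|\lambda|\ge1/\Lambda$ and $|\arg\lambda|\le3\pi/4$. Then $|\lambda+x|\ge c'(|\lambda|+x)$ for $x\ge0$. Inner products are extended bilinearly to complex vectors. Let $\Phi$ have columns $\phi_i=\phi(\mathbf x_i)$, and set
$$Q=(\lambda+\Phi\Phi^*)^{-1},\qquad\theta=Q\Phi\mathbf Y,\qquad M=\lambda(\lambda+\mathbf K)^{-1},\qquad h=\tfrac1n\mathbf Y^\top M\mathbf Y .$$
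Note that $\|M\|\le C$. Let $Q_i,\theta_i,h_i$ be the same objects with sample $i$ deleted, keeping the factor $1/n$. Put $q_i=\langle\phi_i,Q_i\phi_i\rangle$ and $e_i=Y_i-\langle\theta_i,\phi_i\rangle$. The Schur complement and Sherman–Morrison formulas give
$$M_{ii}=\frac1{1+q_i},\qquad(M\mathbf Y)_i=M_{ii}e_i,\qquad h-h_i=\frac{M_{ii}e_i^2}n,$$
$$Q_i-Q=M_{ii}Q_i\phi_i\phi_i^*Q_i,\qquad\theta-\theta_i=M_{ii}e_iQ_i\phi_i .\tag{8}$$

**A priori bounds.** Let $\Sigma^\circ=\mathbb E[\phi\phi^*1_{\rm shell}]$ and $\psi_i=(n\Sigma^\circ+\Lambda)^{-1/2}\phi_i1_{\rm shell}(\mathbf x_i)$. Apply Lemma 1 to $X_i=\mathbb E\psi_i\psi_i^*-\psi_i\psi_i^*$, with $b=v=C/\Lambda$, $\operatorname{tr}V\le Cn$ and $t=1/2$. Outside an event of probability $O(p^{-D})$ for every $D$, we get $n\Sigma^\circ\preceq2\Phi\Phi^*+\Lambda$. Since $\|\Sigma-\Sigma^\circ\|$ is exponentially small, it follows that $n\Sigma\preceq2\Lambda^2(\Phi\Phi^*+|\lambda|)$. Therefore
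$$\|Q\|\prec1,\quad\|\Sigma^{1/2}Q\|\prec n^{-1/2},\quad\|\Sigma^{1/2}Q\Sigma^{1/2}\|\prec n^{-1},\quad\|\theta\|\prec\sqrt n,\quad\|\Sigma^{1/2}\theta\|\prec1.\tag{9}$$
The same bounds hold with a sample deleted. Since $|\langle v,\mathbb E\phi\rangle|\le\|\Sigma^{1/2}v\|$ and $\delta\sqrt n\to\infty$, (6) and (9) give
$$e_i\prec\delta\sqrt n,\qquad\mathbb E_i|e_i|^2\prec1.\tag{10}$$

**The diagonal of $M$.** By (8) and (9), $\operatorname{tr}\Sigma(Q_i-Q)\prec1/n$. Lemma 2 and (6) then give $q_i=\bar q+O_\prec(\delta)$, where $\bar q=\mathbb E\operatorname{tr}\Sigma Q$ and $|\bar q|\le C/|\lambda|$. Thus $M_{ii}(1+\bar q)=1+O_\prec(\delta)$. Take expectations and write $w=\mathbb EM_{ii}=w^{\mu_p}(\lambda)$, so that $|w|\le C$. We obtain
$$M_{ii}=w+O_\prec(\delta),\qquad1/w=1+\bar q+O_\prec(\delta).\tag{11}$$

**Concentration over the samples.** Let primes refer to a second parameter $\lambda'$, and put $G=\int(Y-S\theta)(Y-S\theta')\,dP$. Let $G_i$ be its deleted version and $v_i=S^*(Y-S\theta_i)$. Then
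$$G-G_i=-\langle\theta-\theta_i,v_i'\rangle-\langle\theta'-\theta_i',v_i\rangle+\langle\theta-\theta_i,\Sigma(\theta'-\theta_i')\rangle .$$
By polar decomposition, $v'_i$ is $\Sigma^{1/2}$ applied to a vector of norm $O_\prec(1)$. So (6) and (9) give $\langle\phi_i,Q_iv_i'\rangle\prec n^{-1}+\delta n^{-1/2}$. Together with (8)–(10), this yields
$$|G-G_i|+|h-h_i|\le(|e_i|+|e_i'|)\,O_\prec(\delta/\sqrt n).$$
By (5), (10) and Lemma 2, both $G-\mathbb E_{\mathcal S}G$ and $h-\mathbb E_{\mathcal S}h$ are $O_\prec(\delta)$. Moreover $G_1=\mathbb E_1[e_1e_1']$. Hence (5), (8), (11) and exchangeability give
$$\mathbb E_{\mathcal S}G=\frac{\mathbb E_{\mathcal S}[\mathbf Y^\top MM'\mathbf Y]}{n\,ww'}+O_\prec(\delta).$$

**Concentration over $f_0$.** Both $\mathbb E_{\mathcal S}h$ and $\mathbb E_{\mathcal S}[\mathbf Y^\top MM'\mathbf Y]/n$ are deterministic quadratic forms of norm at most $C$, evaluated at $y-f_0\in L^2(P)$. Their variances are at most $C(\|T_0\|+\|T_0\|_{\rm HS}^2)\prec\delta$. By Gaussian hypercontractivity,
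$$h=\int\frac{\lambda\,\nu_p(dx)}{\lambda+x}+O_\prec(\sqrt\delta),\qquad G=\int\frac{\lambda\lambda'\,\nu_p(dx)}{(\lambda+x)(\lambda'+x)ww'}+O_\prec(\sqrt\delta).$$

**Contour integration.** Laplace inversion gives
$$2E_t=\frac1{2\pi\imath}\int_{\mathcal C_t}e^{2t\lambda}h\,\frac{d\lambda}\lambda,\qquad2R_t=\frac1{(2\pi\imath)^2}\iint_{\mathcal C_t^2}e^{t(\lambda+\lambda')}G\,\frac{d\lambda\,d\lambda'}{\lambda\lambda'}.$$
The weights in these integrals have total variation independent of $t$. Hence $E_t-\tilde E_t$ and $R_t-\tilde R_t$ are $O_\prec(\sqrt\delta)$, uniformly in $t\le\Lambda$. In particular, $\tilde E_t$ and $\tilde R_t$ are uniformly close to $\mathbb EE_t$ and $\mathbb ER_t$. Finally, $\sup_{t\le\Lambda}(|\partial_tE_t|+|\partial_tR_t|)\prec p^C$. A union bound for $E_t-\mathbb EE_t$ and $R_t-\mathbb ER_t$ over a grid of polynomial size finishes the proof. ∎

The same estimates relate $\mu_p$ and $\nu_p$ to the population operators.

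**Lemma 4.** *Fix $\lambda_0>0$. Uniformly over real $\lambda\ge\lambda_0$, with $w=w^{\mu_p}(\lambda)$ and $N=nw/\lambda$,*
$$\frac1w=1+\frac1\lambda\operatorname{tr}\Sigma(1+N\Sigma)^{-1}+o(1),\qquad\int\frac{\lambda\,\nu_p(dx)}{\lambda+x}=w\,\mathbb E\langle Y,(1+NT)^{-1}Y\rangle+o(1).$$

*Proof.* By (11), $c'\le w\le1$. Let $\bar Q=(\lambda+nw\Sigma)^{-1}$ and $A=n\Sigma\bar Q$, so that $\|A\|\le1/w$. The resolvent identity and $Q\phi_i=M_{ii}Q_i\phi_i$ give
$$\operatorname{tr}\Sigma(Q-\bar Q)=w\operatorname{tr}(A\Sigma Q)-\frac1n\sum_iM_{ii}\langle\phi_i,Q_iA\phi_i\rangle .$$
This is $O_\prec(\delta)$ by (6), (11) and $\operatorname{tr}A\Sigma(Q_i-Q)\prec1/n$. The first claim follows from (11).

Next, let $\bar e=(1+NT)^{-1}Y$ and $\bar\theta=NS^*\bar e$. Then $Y=\bar e+S\bar\theta$, $\|\bar e\|\prec1$ and $\|\bar\theta\|\prec\sqrt n$. Write $\bar e_i$ for the value of $\bar e$ at sample $i$. Since $\Phi M\mathbf Y=\lambda\theta$,
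$$h=\frac1n\sum_iM_{ii}e_i\bar e_i+\frac\lambda n\langle\theta,\bar\theta\rangle .$$
By (5) and (11), $\mathbb E_{\mathcal S}$ of the first term is $w\,\mathbb E_{\mathcal S}[e_1\bar e_1]+O_\prec(\delta)$. By (8) and (10), replacing $\theta$ by $\theta_1$ in the second term costs $O_\prec(\delta)$. That term then equals $w\,\mathbb E_1[\langle\theta_1,\phi_1\rangle\bar e_1]$. Adding the two gives $\mathbb E_{\mathcal S}h=w\langle Y,\bar e\rangle+O_\prec(\delta)$. Now average over $f_0$. ∎

## Appendix C. Exact dynamics

### C.1. The population operator

Write $N_j=j!\,N/p^j$. The two lemmas of this subsection do not involve $n$.

**Lemma 5 (Spectrum).** *Uniformly over $0<N\le Cp^k$,*
$$\operatorname{tr}\Sigma(1+N\Sigma)^{-1}=\beta_{>k}+\sum_{j\le k}\beta_j\int\frac{s\,H_j(ds)}{1+N_j\beta_js}+o(1),$$
$$\mathbb E\langle f_0,(1+NT)^{-1}f_0\rangle=\alpha_{>k}+\sum_{j\le k}\alpha_j\int\frac{s\,H_j(ds)}{1+N_j\beta_js}+o(1).$$

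*Proof.* By (7), the second left side is $\operatorname{tr}\Pi\Sigma(1+N\Sigma)^{-1}+o(1)$. Work in an eigenbasis of $\mathbf C$. Let $[\mathbf z^{\otimes j}]$ be $\mathbf z^{\otimes j}$ with all entries having a repeated index set to zero. For fixed $J>k$, put
$$\hat\phi=\bigoplus_{j\le J}\chi_j(1)\otimes p^{-j/2}[\mathbf z^{\otimes j}],\qquad\hat\Sigma=\mathbb E\hat\phi\hat\phi^* .$$
Only $O(p^{j-1})$ entries are removed in degree $j$, so (6) gives $\mathbb E\|\phi-\hat\phi\|^2\to\beta_{>J}$. Hence $\Sigma-\hat\Sigma$ has trace norm at most $C\beta_{>J}^{1/2}+o(1)$. The same bound holds, for every $N$, for
$$\Sigma(1+N\Sigma)^{-1}-\hat\Sigma(1+N\hat\Sigma)^{-1}=(1+N\Sigma)^{-1}(\Sigma-\hat\Sigma)(1+N\hat\Sigma)^{-1}.$$
Distinct multilinear monomials are orthogonal. So $\hat\Sigma$ has one eigenvalue $\beta_j\,j!\,p^{-j}\prod_{i\in I}\mathbf C_{ii}$ for each index set $I$ of size $j\le J$. When $\beta_j>0$, the image of the corresponding unit eigenvector under $\Pi$ has squared norm $\alpha_j/\beta_j$. There are $(1+o(1))p^j/j!$ sets of size $j$, and the empirical law of their products tends to $H_j$. Sum over $I$, let $p\to\infty$, and then let $J\to\infty$. The convergence is uniform in $N$ because $s\mapsto s/(1+as)$ is $1$-Lipschitz for all $a\ge0$. ∎

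**Lemma 6 (Alignment of the labels).** *Under Assumption 3, uniformly over $0<N\le Cp^k$,*
$$\langle y,(1+NT)^{-1}y\rangle=D_k+\sum_{j\le k}\sum_i\frac{a_{j,i}}{1+N_j\beta_j\vartheta_{j,i}}+o(1).$$

*Proof.* The left side equals
$$F_p(N)=\min_\theta\big\{\mathbb E(y-S\theta)^2+\|\theta\|^2/N\big\}.$$
Fix $j\le k$ and $\kappa>0$. We first show that $F_p(p^j/\kappa)$ converges to
$$F=\min_{B,q}\Big\{\mathbb E\big(y-\sqrt{\beta_j}\langle B,\mathbf u^{\otimes j}\rangle-q(\mathbf u)\big)^2+\kappa\|B\|^2\Big\}=D_j+\sum_i\frac{\kappa\,a_{j,i}}{\kappa+j!\,\beta_j\vartheta_{j,i}}.\tag{12}$$
Here $B\in\mathrm{Sym}^j(\mathbb R^r)$ and $q$ is a polynomial of degree below $j$. The second equality follows by minimizing over $q$ and expanding $B$ in the basis $B_{j,i}$.

*Upper bound.* Take a minimizer, and write $q=\sum_{l<j}\langle A_l,\mathbf u^{\otimes l}\rangle$. Under Assumption 3(b), symmetry and strict convexity make $q$ odd. So in both cases of the assumption, $A_l=0$ whenever $\beta_l=0$. Give $\theta$ the components
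$$p^{l/2}\beta_l^{-1}\chi_l(1)\otimes A_l\quad(l<j),\qquad p^{j/2}\beta_j^{-1/2}\chi_j(1)\otimes B,$$
omitting those whose $\beta$ vanishes. By (6), $S\theta$ converges in $L^2$ to $q+\sqrt{\beta_j}\langle B,\mathbf u^{\otimes j}\rangle$. Also $p^{-j}\|\theta\|^2\le\|B\|^2+o(1)$. Thus $\limsup F_p(p^j/\kappa)\le F$.

*Lower bound.* The minimizer $\theta=\bigoplus_l\theta^{(l)}$ satisfies $\|\theta\|^2\le Cp^j$, and its components are symmetric in their tensor indices. The part of the kernel with degrees above $2j$ is bounded by $|\omega^\top\omega'|^{2j+1}\|\phi(\mathbf x)\|\|\phi(\mathbf x')\|$. Its Hilbert–Schmidt norm is therefore $O_\prec(p^{-j-1/2})$. These degrees contribute $o(1)$ to $S\theta$ in $L^2$, and we discard them.

By convexity, averaging the predictor over $\mathbf z\mapsto-\mathbf z$ does not increase its error. Write
$$\omega=\big(v,\sqrt{1-\|v\|^2}\,\zeta\big),\qquad v=\frac{\mathbf u}{\rho\sqrt p},\qquad\zeta=\frac{\mathbf z}{\|\mathbf z\|}.$$
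The averaged predictor is
$$\sum_{l\le2j}\ \sum_{m\le l,\ m\text{ even}}\binom lm(1-\|v\|^2)^{m/2}\big\langle\theta^{(l)},\chi_l(\rho)\otimes v^{\otimes(l-m)}\otimes\zeta^{\otimes m}\big\rangle .$$
This is a polynomial in $\mathbf u$ whose coefficients depend on $(\rho,\zeta)$. Consider its homogeneous terms of degree at least $j$, recalling that $\|v\|=O_{\mathbb P}(p^{-1/2})$.

- If $m\ge2$, the contraction of $\theta^{(l)}$ with $\zeta^{\otimes m}$ has mean squared norm at most $\|\mathbb E\zeta\zeta^\top\|\,\|\theta\|^2\le Cp^{j-1}$. These terms are $O_{\mathbb P}(p^{-1/2})$.
- If $m=0$ and $l>j$, the term is $O_{\mathbb P}(p^{(j-l)/2})$.
- If $m=0$ and $l=j$, the term is $p^{-j/2}\langle\theta^{(j)},\chi_j(1)\otimes\mathbf u^{\otimes j}\rangle+o_{\mathbb P}(1)$.

Hence the averaged predictor equals
$$\sqrt{\beta_j}\langle B_p,\mathbf u^{\otimes j}\rangle+q_{\rho,\zeta}(\mathbf u)+o_{\mathbb P}(1),\tag{13}$$
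where $B_p$ is deterministic, $\|B_p\|^2\le p^{-j}\|\theta\|^2$, and $\deg q_{\rho,\zeta}<j$.

Next we show that the dependence on $(\rho,\zeta)$ cannot lower the error. Given $\zeta$, the variable $\|\mathbf z\|^2$ has a Gamma law with shape $(p-r)/2$ and scale $2/(\zeta^\top\mathbf C^{-1}\zeta)\ge c'$. Its density is unimodal and at most $C/\sqrt p$. Adding $\|\mathbf u\|^2$ therefore changes its law by at most $C\|\mathbf u\|^2/\sqrt p$ in total variation. Since $p\rho^2=\|\mathbf z\|^2+\|\mathbf u\|^2$, the joint law of $(\mathbf u,y)$ and $(\rho,\zeta)$ is within $o(1)$ of a product law with the same first marginal.

Let $F^{(b)}$ be the infimum in (12) with the squared loss capped at $b$. The capped loss is bounded and Lipschitz. So (13) and the total variation bound give $\liminf F_p(p^j/\kappa)\ge F^{(b)}$ for every $b$.

It remains to see that $F^{(b)}\to F$ as $b\to\infty$. Near-minimizers have bounded $B$, because of the penalty. They also have bounded $q$. Otherwise, since $\mathbf u$ has a density, $|q(\mathbf u)|$ would diverge in probability along a subsequence, and the cost would diverge. Compactness and Fatou's lemma now give $F^{(b)}\to F$. This proves the convergence to (12).

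*Uniformity.* Given any sequence $N\le Cp^k$, pass to a subsequence on which each $N/p^j$ converges in $[0,\infty]$. If one of these limits is positive and finite, use (12) and the monotonicity of $F_p$. Otherwise, let $j$ be the least index with $N/p^j\to0$. Comparing with $\varepsilon p^j$ and letting $\varepsilon\to0$ gives $\liminf F_p(N)\ge D_{j-1}$, where $D_{-1}=\mathbb Ey^2$. Comparing with $p^{j-1}/\varepsilon$ gives the matching upper bound, which is trivial for $j=0$. In each case the limit agrees with the stated formula, because for $l<k$ all $a_{l,i}$ vanish whenever $\beta_l=0$. ∎

Since $f_0$ is centered, the two lemmas combine to give, uniformly over $0<N\le Cp^k$,
$$\mathbb E\langle Y,(1+NT)^{-1}Y\rangle=D_k+\alpha_{>k}+\sum_{j\le k}\int\frac{\pi_j(ds)}{1+N_j\beta_js}+o(1).\tag{14}$$
For $j<k$, we have $\pi_j=0$ whenever $\beta_j=0$.

### C.2. Proof of Theorem 2

We use that the functions $x\mapsto\lambda/(\lambda+x)$, $\lambda>0$, span a dense subspace of $C_0([0,\infty))$, and that the masses of $\nu_p$ are bounded.

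**Limits of the measures.** Fix $\lambda>0$. By Lemmas 4 and 5, every limit point $w>0$ of $w^{\mu_p}(\lambda)$ satisfies
$$1=w+\frac w\lambda\Big(\beta_{>k}+\beta_k\int\frac{s\,H_k(ds)}{1+c\beta_ksw/\lambda}\Big).$$
The right side increases strictly in $w$, and by (3) the equation is solved by $w=w^{\bar\mu}(\lambda)$. Hence $\mu_p\to\bar\mu$. By Lemma 4 and (14),
$$\int\frac{\nu_p(dx)}{\lambda+x}\to\frac w\lambda\Big(D_k+\alpha_{>k}+\int\frac{\pi_k(ds)}{1+c\beta_ksw/\lambda}\Big)=\int\frac{\nu(dx)}{\lambda+\xi(x)}.$$
The equality uses (4) and the identity $\int\nu^s\,s\,H_k(ds)=x\mu(dx)$. That identity holds because, by (3), both sides have transform $1-\lambda m(\lambda)$. Thus $\nu_p$ converges vaguely to the image of $\nu$ under $\xi$.

**Bounded times.** By Theorem 1, it suffices to prove that $\tilde E_{t_p}-\bar E_{t_p}\to0$ and $\tilde R_{t_p}-\bar R_{t_p}\to0$ whenever $0<t_p\to t<\infty$. Rescaling the contour gives
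$$g_t^\tau(x)=\frac1{2\pi\imath}\int_{\mathcal C_1}\frac{e^\lambda\,d\lambda}{(\lambda+tx)\,w^\tau(\lambda/t)}.\tag{15}$$

Suppose that $t>0$. By (11) and dominated convergence, $g^{\mu_p}_{t_p}$ converges uniformly to $g^{\bar\mu}_t\in C_0([0,\infty))$. The sums over $j<k$ in $\bar E_{t_p}$ and $\bar R_{t_p}$ tend to zero. Both claims follow from the vague convergence of $\nu_p$.

Suppose that $t=0$. By (11), $w^{\mu_p}(\lambda/t_p)\to1$ for each $\lambda>0$, and uniformly on $\mathcal C_1$. So (15) gives $\sup_x|g^{\mu_p}_{t_p}(x)-e^{-t_px}|\to0$, and likewise for $\bar\mu$. It is therefore enough to treat the training error. Lemma 4 at $\lambda/t_p$, together with (14), gives
$$\int\varphi(t_px)\,\nu_p(dx)=\nu(\mathbb R)\,\varphi(0)+\sum_{j<k}\int\varphi(t_pc_j\beta_js)\,\pi_j(ds)+o(1)$$
for $\varphi(x)=\lambda/(\lambda+x)$. By density, this also holds for $\varphi(x)=e^{-2x}$. The right side is then $2\bar E_{t_p}+o(1)$.

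**All times.** Let $\beta_j>0$ with $j>2k$, and put $\gamma=\beta_j/4$. The matrix $\mathbf K$ dominates the Gram matrix of the degree-$j$ features. That matrix has diagonal entries $\beta_j+O_\prec(\delta)$ and off-diagonal entries $O_\prec(p^{-j/2})$. By Gershgorin's theorem, $\mathbf K\succeq2\gamma\mathbf I$ outside an event of probability $O(p^{-D})$ for every $D$.

This has two consequences. First, almost surely for large $p$, both errors vary by at most $p^Ce^{-2\gamma\Lambda}\to0$ on $[\Lambda,\infty)$. Second, $\mu_p$ and $\nu_p$ give mass $O(p^{-D})$ to $[0,2\gamma)$. Moving this mass to $2\gamma$ changes $\tilde E_t$ and $\tilde R_t$ by $o(1)$, uniformly on $[0,\Lambda]$, because $1/w\prec1$ on the contours.

Now let $\tau$ be a probability measure on $[2\gamma,\infty)$ with mean at most $C$. For $|\arg(\lambda+\gamma)|\le3\pi/4$, the numbers $1/(\lambda+x)$ with $x\ge2\gamma$ lie in a cone of opening at most $3\pi/4$. Hence $|w^\tau(\lambda)/\lambda|\ge c'/(1+|\lambda|)$. We may therefore move $\mathcal C_t$ to the boundary of this sector, crossing only the pole at $0$:
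$$g^\tau_t(x)=\Big(x\int\frac{\tau(ds)}s\Big)^{-1}+O(e^{-\gamma t}),\qquad t\ge1,\ x\ge2\gamma .$$
This applies to the modified $\mu_p$ and to $\bar\mu$. For any $t_1\ge1$, it follows from Theorem 1 that $E_t,R_t,\bar E_t,\bar R_t$ all vary by at most $Ce^{-\gamma t_1}+o(1)$ on $[t_1,\infty)$. Combine this with the result for bounded times, and let $t_1\to\infty$.

Finally, if $\sigma_1$ is not a polynomial, then $K_{\mathrm{CK},1}$ has infinitely many positive coefficients. Each later layer composes it with a nonconstant power series with nonnegative coefficients, which preserves this property. So a suitable $j$ exists. ∎

### C.3. Proof of Corollary 3

Put $b=\|\boldsymbol\mu\|^2$. The number $k!\,\vartheta_k$ is the minimum of $\mathbb Eq(u)^2$ over monic $q$ of degree $k$. Within each class, the Hermite expansion gives
$$\mathbb E[q^2\mid y]=\sum_l\mathbb E[q^{(l)}\mid y]^2/l!\,.$$
The term $l=k$ equals $k!$. The term $l=k-1$, averaged over the two classes, is at least $k\,k!\,b$. Hence $s_k\ge kb$.

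For even $k$, symmetry gives $a_k=0$. For $k=2d+1$, write $P_k(u)=u\,V(u^2)$, where $V$ has degree $d$ and only positive roots. For $a>0$, the function $(V(v)-V(-a))/(v+a)$ is a polynomial of degree below $d$. Orthogonality therefore gives
$$\mathbb E\frac{u^2V(u^2)}{u^2+a}=\frac1{V(-a)}\,\mathbb E\frac{u^2V(u^2)^2}{u^2+a},$$
which is nonzero, with a sign independent of $a$. By its partial fraction expansion, $\mathbb E[y\mid u]=\tanh(\sqrt b\,u)$ is a positive combination of the functions $u/(u^2+a)$. Hence $\mathbb E[yP_k]\ne0$.

When $H=\delta_1$, (3) is the Marčenko–Pastur equation. On the bulk, the boundary values of $m$ at $\lambda=-x$ satisfy $|m|^2=1/(cx)$ and $\Re m=(1-c-x)/(2cx)$. Thus $|1+c\vartheta_km|^2=s_k(\lambda_k-x)/x$, and Stieltjes inversion of (4) gives the stated density, as in [6, Appendix C.2].

Off the bulk, (3) shows that a pole of (4) can lie only at $x=\lambda_k$. On $(\lambda_+,\infty)$, the function $m(-x)$ increases from $-1/(c+\sqrt c)$ to $0$. So the pole exists exactly when $s_k>1/\sqrt c$. By (3), its residue is $d\lambda/d(1/m)=1-1/(cs_k^2)$. ∎

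### C.4. Proof of Proposition 4

Let $\lambda=1/(2t)$ and $M=\lambda(\lambda+\mathbf K)^{-1}$. Then $e^{-2t\mathbf K}\preceq M$ and $\mathbf I-e^{-2t\mathbf K}\preceq2(\mathbf I-M)$. By concavity of $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$,
$$d_p:=\tfrac1n\mathbb E\operatorname{tr}(\mathbf I-M)\le\operatorname{tr}\Sigma(n\Sigma+\lambda)^{-1}.$$
By monotonicity and Lemma 5, $\limsup d_p\le\beta_{>k-1}/\lambda$ for every $k$. Hence $d_p\to0$.

Write $\mathbf Y=\boldsymbol\epsilon+\mathbf f_*-\mathbf f_0$, where $f_*=\mathbb E[y\mid\mathbf u]$ and $\epsilon=y-f_*$. The NTK dominates the CK, so $\mathbb E\,\mathbf f_0^\top M\mathbf f_0/n\le\lambda d_p+o(1)$ by (7). The variational formula for ridge regression gives
$$\tfrac1n\mathbb E\,\mathbf f_*^\top M\mathbf f_*\le\min_\theta\big\{\mathbb E(f_*-S\theta)^2+\lambda\|\theta\|^2/n\big\}=F_p(n/\lambda)-\mathbb E\epsilon^2 .$$
Polynomials are dense in $L^2$ of a finite Gaussian mixture, so $D_k\downarrow\mathbb E\epsilon^2$. By Lemma 6 and monotonicity, the last display tends to zero.

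Given the inputs, the $\epsilon_i$ are independent, centered and bounded. Hence $\mathbb E\,\boldsymbol\epsilon^\top(\mathbf I-M)\boldsymbol\epsilon/n\le Cd_p$. The triangle inequality for $\|e^{-t\mathbf K}\cdot\|$ and the law of large numbers now give $2E_t\to\mathbb E\epsilon^2$ in probability. ∎
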